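# Score-Based Generative Models Generate Only Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based generative model (SGM) produces a measure equivalent to the data distribution if its score error satisfies Novikov's condition. This condition fails as soon as the noise prediction has an error of constant size. The samples may then still reach the data manifold, but their law can be a fractal measure. We show that the architecture of a neural network rules this out. For any network built from the usual layers, with arbitrary weights, the paths of the reverse SDE along which the drift is $O(t^{-\alpha})$ for some $\alpha<3/4$ end in a mixture of densities on manifolds, finitely many in each ball. No data distribution and no accuracy assumption enter this statement, and exact scores have exponent $1/2$. As a consequence, equivalence with the data on the data manifold survives noise prediction errors of any constant size. The exponent $3/4$ is sharp: for every larger exponent we construct a network that generates a fractal.

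## 1 Introduction

Score-based generative models (Ho et al., 2020; Song et al., 2021) learn a measure $\mu_{\rm data}$ on $\mathbb R^d$ by reversing a noising process. We take the *forward SDE* to be a Brownian motion, $X_t=X_0+W_t$ with $X_0\sim\mu_{\rm data}$, and write $p_t$ for its marginals. A network $s(x,t)$ is trained to approximate $\nabla\log p_t(x)$ and is inserted into the *reverse SDE*

$$
Y_t=Y_1+\int_t^1 s(Y_u,u)\,du+B_{1-t},\qquad Y_1\sim\mu_{\rm prior}. \tag{1}
$$

We index this equation by the noise level, so $t$ decreases from $1$ to $0$. The sample is $Y_0=\lim_{t\to0}Y_t$, and $\mu_{\rm sample}$ is its law on the event that the limit exists.

Pidstrigach (2022) proved that $\mu_{\rm sample}$ and $\mu_{\rm data}$ have the same null sets if the Girsanov weights of the score error are uniformly integrable. For data on a manifold $\mathcal M$ this says two things: the samples lie on $\mathcal M$, and they are spread over all of it. For an error of size $t^{-\alpha}$ the argument needs $\alpha<1/2$. An error of constant size in the noise prediction $-\sqrt t\,s$ already has $\alpha=1/2$.

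Later work has weakened the assumptions for the first conclusion. De Bortoli (2022) gives Wasserstein bounds. Li et al. (2025) show that a measure whose score has error $o(1/t)$ concentrates on $\mathcal M$. Alieva et al. (2026) prove that (1) ends on $\mathcal M$ under a relative score error below $1/2$. Liao (2026) treats finite training sets and all $\alpha<1$. On a manifold of positive dimension, none of these results says whether $\mu_{\rm sample}$ has a density.

No bound on the size of the error can close this gap. At $\alpha=1/2$ there are smooth drifts whose samples lie on $\mathcal M$ but occupy a subset of volume zero (Section 3.2). The missing information has to come from the network. Pidstrigach (2022, Section 4.2) names the role of the architecture and parametrization as an open direction. We therefore ask which measures a neural SGM can generate at all.

**Main result.** *Let $s$ be a network as in Section 2, with arbitrary weights. If the drift along the paths of (1) is $O(t^{-\alpha})$ for some $\alpha<3/4$, then in every ball $\mu_{\rm sample}$ is a finite sum of densities on analytic manifolds. The manifolds depend only on the network. The statement is false for every $\alpha>3/4$.*

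Thus the output of the model satisfies a manifold hypothesis, whether or not the data do.

**Corollary 1.** *In the setting of the main result with $\alpha<3/4$, the local dimension*

$$\lim_{r\to0}\frac{\log\mu_{\rm sample}(B(x,r))}{\log r}$$

*exists and is an integer at $\mu_{\rm sample}$-almost every $x$. Each ball contains only finitely many points that are generated with positive probability.*

Methods that read an intrinsic dimension from a trained model (Stanczuk et al., 2024; Kamkari et al., 2024), or describe memorization as a loss of dimension (Ross et al., 2025), presuppose structure of this kind. For a generator that applies a network once, Arjovsky and Bottou (2017) showed that the image lies in a union of manifolds. Equation (1) applies the network at infinitely many scales, and iterating a simple map across scales is the standard way to build a fractal. We prove that the Brownian noise prevents this up to the exponent $3/4$.

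The table describes the part of $\mu_{\rm sample}$ on $\mathcal M$ for a score error $O(t^{-\alpha})$. In the last row the error is measured along the paths and $\mathcal M$ is a line.

| Exponent | Arbitrary drift | Network drift |
|---|---|---|
| $\alpha<1/2$ | equivalent to the data (Pidstrigach, 2022) | equivalent to the data |
| $\alpha=1/2$ | can be singular | equivalent to the data (Theorem 2) |
| $1/2<\alpha<3/4$ | can be singular | a positive density, plus densities on submanifolds (Theorem 2) |
| $\alpha>3/4$ | can be singular | can be fractal (Theorem 3) |

Section 2 describes the networks. Section 3 states the positive results, and Section 4 treats the exponent $3/4$. All proofs are in the appendix.

## 2 Networks used in SGMs

We call a set or function *tame* if it is globally subanalytic. This is the class generated from polynomials, and from analytic functions restricted to compact boxes, by inequalities, Boolean operations and projections (Appendix A.1). Bareilles et al. (2025) survey tameness in deep learning. We write $B_R$ for the open ball of radius $R$ around the origin.

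**Assumption 1.**

(i) The restriction of $s$ to $B_R\times(0,1]$ is tame for every $R$.

(ii) For every $t_0>0$ there is a $C$ with $|s(x,t)|\le C(1+|x|)$ for all $x$ and all $t\ge t_0$.

Item (ii) only makes (1) well posed for $t>0$. The drift need not be continuous or a gradient.

**Lemma 1.** *Item (i) holds if $s$ is computed from $(x,t)$ by finitely many of the following operations, with arbitrary real coefficients:*

- *affine maps, products, quotients and rational powers;*
- *ReLUs, maxima and thresholds;*
- *analytic functions whose arguments stay in a compact subset of their domain when $x$ is bounded.*

This covers multilayer perceptrons, U-Nets and transformers with ReLU, SiLU or GELU activations, softmax attention, normalization layers and sinusoidal embeddings of $t$ or $\sqrt t$. The following uses of such a network all satisfy item (i).

**Noise prediction.** Here $s(x,t)=-\epsilon(x,t)/\sqrt t$ for a network $\epsilon$.

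**Data prediction.** Here $s(x,t)=(D(x,t)-x)/t$ for a network $D$.

**Modified drifts.** Sums of tame drifts are tame. This includes guidance and the linear term of an Ornstein–Uhlenbeck forward process.

An embedding of $\log t$ is covered if it is clamped at some smallest noise level.

## 3 Effects of the architecture

### 3.1 The sample measure of an arbitrary network

We only restrict the drift along the path that the sampler takes. Define the event

$$
\mathcal A=\{\text{there is an }\alpha<3/4\text{ such that }|s(Y_t,t)|\le t^{-\alpha}\text{ for all small }t\}.
$$

The limit $Y_0$ exists on $\mathcal A$. Away from the path the drift may be of order $1/t$, as it is for data prediction. Exact scores satisfy the condition with room to spare.

**Lemma 2.** *For every $\mu_{\rm data}$ and every $\alpha>1/2$, almost surely $|\nabla\log p_t(X_t)|\le t^{-\alpha}$ for all small $t$.*

We write $\mathrm{vol}_S$ for the volume measure of a manifold $S$. In dimension zero this is the counting measure.

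**Theorem 1.** *Let Assumption 1 hold. For every $R$ there is a finite partition of $B_R$ into analytic submanifolds $S_1,\dots,S_N$, depending only on $s$ and $R$, with the following property. For every $\mu_{\rm prior}$ there are densities $g_i\ge0$ such that*

$$
\mathbb P(\mathcal A,\ Y_0\in E)=\sum_{i=1}^N\int_{E\cap S_i}g_i\,d\mathrm{vol}_{S_i}\qquad\text{for all Borel }E\subset B_R .
$$

*The pieces of dimension zero are single points.*

The theorem applies to trained, badly trained and untrained networks alike.

### 3.2 Error in the drift

Now let $\mathcal M$ be a compact smooth submanifold without boundary, of dimension $1\le k<d$. Let $\pi$ be the nearest point projection onto $\mathcal M$.

**Assumption 2.** The measure $\mu_{\rm data}$ is equivalent to $\mathrm{vol}_{\mathcal M}$. There are $\kappa,\alpha\in[0,3/4)$ and $C$ such that, on a tubular neighbourhood of $\mathcal M$,

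$$
\Big|s(x,t)-\frac{\pi(x)-x}{t}\Big|\le\kappa\,\frac{\operatorname{dist}(x,\mathcal M)}{t}+Ct^{-\alpha}.
$$

For a smooth positive density, $\nabla\log p_t$ differs from $(\pi(x)-x)/t$ by a bounded term near $\mathcal M$; compare Lu et al. (2023) and Li et al. (2025). The assumption then allows a relative score error $\kappa$ together with an absolute error $O(t^{-\alpha})$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with any $\mu_{\rm prior}$.*

*(i) The restriction of $\mu_{\rm sample}$ to $\mathcal M$ is the sum of an almost everywhere positive density on $\mathcal M$ and of densities on finitely many submanifolds of lower dimension. In particular, $\mu_{\rm data}\ll\mu_{\rm sample}$.*

*(ii) If $\kappa<1/2$ and $\alpha\le1/2$, this restriction is equivalent to $\mu_{\rm data}$.*

Assumption 2 is local, so it leaves open whether all paths reach $\mathcal M$. Whenever they do, item (ii) gives the full equivalence of $\mu_{\rm sample}$ and $\mu_{\rm data}$. It does so even though the error can have infinite energy, in which case the exact and the learned path measures are mutually singular.

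Assumption 1 cannot be dropped. Let $\nu$ be a doubling probability measure on the unit circle that is singular to arc length (Beurling and Ahlfors, 1956), and let $s$ be its exact score. Given $X_t=x$, the law of $X_0$ is proportional to $\exp(-|x|\,|y-\pi(x)|^2/2t)\,\nu(dy)$. By the doubling property its mean lies within $C\sqrt t$ of $\pi(x)$ when $|x|\ge1/2$. So $s$ satisfies Assumption 2 for the uniform distribution, with $\kappa=0$ and $\alpha=1/2$. Yet it generates a measure equivalent to $\nu$.

## 4 Drift explosion and the exponent 3/4

We first give an informal explanation. A tame function oscillates only a bounded number of times, so one evaluation of the network cannot read off the fine digits of its input. To obtain them, the sampler has to compute over time and use some of its coordinates as memory.

A drift of size $t^{-\alpha}$ moves the sample by at most about $t^{1-\alpha}$ after time $t$. A memory coordinate therefore has range $t^{1-\alpha}$ and is disturbed by noise of size $\sqrt t$. It stores a number with precision $t^{\alpha-1/2}$. This is useful only if the precision is finer than the distance by which the sample can still be moved:

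$$
t^{\alpha-1/2}\ll t^{1-\alpha},\qquad\text{that is,}\qquad \alpha>3/4 .
$$

In that range such a computation can be carried out.

**Theorem 3.** *For every $\alpha>3/4$ there is a locally Lipschitz drift $s$ on $\mathbb R^{14}\times(0,1]$ that satisfies Assumption 1 and has the following properties for every $\mu_{\rm prior}$.*

*(i) Almost surely, $|s(Y_t,t)|\le t^{-\alpha}$ for all small $t$, and $Y_0$ exists.*

*(ii) The measure $\mu_{\rm sample}$ has no atoms and is concentrated on a subset of a line of Hausdorff dimension at most $1/2$.*

*The drift is built from affine maps, ReLUs, products, rational powers of $t$, and the sine and cosine of one coordinate.*

No part of this measure has a density on any manifold.

## 5 Broader impact

This work is theoretical. It supports the use of dimension as a diagnostic for memorization. It gives no privacy guarantee, since a density can be concentrated very close to a training example.

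## 6 Conclusion

Below the growth rate $t^{-3/4}$, a neural SGM can only generate densities on manifolds. Above it, a network can generate fractals. This extends the equivalence theorem of Pidstrigach (2022) to errors for which the path measures are singular.

The results concern the reverse SDE in continuous time with nondegenerate noise. They do not cover the probability flow ODE or second order Langevin dynamics. We do not bound the number of manifolds, and the exponent exactly $3/4$ remains open.

## References

A. Alieva, G. Iyer, A. Novikov, L. Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.

M. Arjovsky, L. Bottou. Towards principled methods for training generative adversarial networks. *ICLR*, 2017.

G. Bareilles, A. Gehret, J. Aspman, J. Lepšová, J. Mareček. Deep learning as the disciplined construction of tame objects. arXiv:2509.18025, 2025.

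A. Beurling, L. Ahlfors. The boundary correspondence under quasiconformal mappings. *Acta Math.* 96, 1956.

M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.* 138, 1995.

V. De Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. *TMLR*, 2022.

A. Debussche, M. Romito. Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise. *Probab. Theory Related Fields* 158, 2014.

L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

N. Fournier, J. Printems. Absolute continuity for some one-dimensional processes. *Bernoulli* 16, 2010.

M. Hairer, J. Mattingly, M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149, 2011.

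J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

H. Kamkari, B. Ross, R. Hosseinzadeh, J. Cresswell, G. Loaiza-Ganem. A geometric view of data complexity: efficient local intrinsic dimension estimation with diffusion models. *NeurIPS*, 2024.

X. Li, Z. Shen, Y.-P. Hsieh, N. He. When scores learn geometry: rate separations under the manifold hypothesis. arXiv:2509.24912, 2025.

Z. Liao. Terminal localization of empirical reverse diffusions under singular score errors. arXiv:2610.40374, 2026.

Y. Lu, Z. Wang, G. Bal. Mathematical analysis of singularities in the diffusion model under the submanifold assumption. arXiv:2301.07882, 2023.

T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.* 243, 1985.

A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* 27, 1994.

J. Pidstrigach. Score-based generative models detect manifolds. *NeurIPS*, 2022.

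B. Ross et al. A geometric framework for understanding memorization in generative models. *ICLR*, 2025.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

J. Stanczuk, G. Batzolis, T. Deveney, C.-B. Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. *ICML*, 2024.

A. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR Sbornik* 39, 1981.

Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Math. 1834, 2004.

## A Prerequisites

### A.1 Tame geometry

We use three known facts.

**(G1) Basic properties** (van den Dries and Miller, 1996). Tame functions are closed under composition, limits, suprema and differentiation. They are $C^1$ outside a closed nowhere dense tame set, and such a set is Lebesgue null. The boundary of a tame set has empty interior. A tame function of one variable $r$ is $O(r^{-N})$ as $r\downarrow0$, for some $N$.

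**(G2) Volumes of tubes** (Yomdin and Comte, 2004, Chapters 3 and 5). For a tame family of subsets of $\mathbb R^n$ with empty interior there is a $C$ such that, for $r\le1$, the $r$-neighbourhood of any member meets any unit cube in volume at most $Cr$.

**(G3) Lipschitz stratifications** (Parusiński, 1994, following Mostowski, 1985). Let $K$ be a compact subanalytic set, with finitely many given compact subanalytic subsets. Then $K$ has a finite partition into connected analytic submanifolds, called strata, such that:

- each given subset is a union of strata;
- the union $K^j$ of the strata of dimension at most $j$ is closed, and the strata of dimension $j$ are open in it;
- every Lipschitz vector field on $K^j$ that is tangent to the strata extends to a Lipschitz vector field on $K$ that is tangent to the strata.

The flow of such a field preserves each stratum. This follows from the uniqueness of integral curves, by induction on $j$.

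### A.2 Stochastic analysis

An SDE with nondegenerate additive noise and a measurable drift of linear growth has a pathwise unique strong solution (Veretennikov, 1981, and localization). By Girsanov's theorem its transition kernels are equivalent to Lebesgue measure. Hence changing the drift on a null set of space-time does not change the solution. By the Markov property, the null sets of $\mu_{\rm sample}$ also do not depend on the point or the time at which (1) is started; compare Pidstrigach (2022, Theorem 1).

We also use Khasminskii's lemma. If $g\ge0$ and the integral $I$ of $g$ along a Markov process, up to a fixed final time, has mean at most $m$ from every starting point and time, then $\mathbb E\exp(I/2m)\le2$.

## B Studying the drift

Fix $R$. We use the clock $\rho=t^{1/4}$ and write $w=(x,\rho)$. For $|x|<R$ and $0<\rho\le1$, let $f(x,\rho)$ be $4\rho^3s(x,\rho^4)$ with each coordinate clipped to $[-1,1]$. Put $f=0$ elsewhere. Then $f$ is bounded and tame on $\mathbb R^{d+1}$.

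**Lemma 3 (approximate symmetries).** *Let $\mathcal M\subset B_R$ be compact and tame, possibly empty. After setting $f=0$ on a tame null set, there is a finite partition of $B_R$ into analytic submanifolds with the following properties. The pieces of dimension zero are points, and $\mathcal M$ is a union of pieces.*

*Let $m$ lie in a piece $S$ of dimension $k\ge1$, and let $P$ be the orthogonal projection of the $x$-variable onto $T_mS\cong\mathbb R^k$. For each $i\le k$ there is a Lipschitz vector field on $\mathbb R^{d+1}$, supported in any prescribed neighbourhood of $(m,0)$, whose flow $\Phi_h$ satisfies:*

*(a) $\Phi_h$ preserves $\{\rho=0\}$ and $\mathcal M\times\mathbb R$;*

*(b) $|f\circ\Phi_h-f|\le C|h|$ everywhere;*

*(c) $P\Phi_h(w)=Pw+he_i$ for $w$ near $(m,0)$ and small $h$.*

For a rational $\gamma\in(0,1)$, let $\beta$ be $f$ with each coordinate clipped to $[-\rho^\gamma,\rho^\gamma]$ when $\rho>0$, and let $\beta=0$ when $\rho\le0$. The *truncated sampler* started in $w=(x,\rho_0)$ is $Z_u=(Z^x_u,\rho_u)$, where

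$$
dZ_u^x=\beta(Z_u)\,du+2\rho_u^{3/2}\,dB_u,\qquad \rho_u=\rho_0-u. \tag{2}
$$

As long as the path stays in $B_R$ and no clipping occurs, this is (1) in the new clock. Denote its endpoint by $Z_{\rm end}$. We identify $\mathbb R^d$ with $\{\rho=0\}$.

Call $\varphi$ an *$h$-test function* if $|\varphi|\le1$ and $\operatorname{Lip}(\varphi)\le1/h$. The next lemma is the central estimate.

**Lemma 4 (the sampler almost commutes with the flow).** *For each flow from Lemma 3 there are $c\in(0,1)$ and $C$ such that*

$$
\big|\mathbb E_{\Phi_h(w)}\varphi(Z_{\rm end})-\mathbb E_w\varphi(\Phi_h(Z_{\rm end}))\big|\le Ch^c
$$

*for all small $h>0$, all $h$-test functions $\varphi$, and all $w$ with $0<\rho_0\le1$.*

The following criterion is a variant of those of Fournier and Printems (2010) and Debussche and Romito (2014). Let $J_h$ be the density of the sum of two independent uniform variables on $[0,h]^k$.

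**Lemma 5.** *Let $\nu$ be a finite measure on $\mathbb R^k$. Suppose that $|\int(\varphi(\cdot+he_i)-\varphi)\,d\nu|\le Ch^c$ for all $h\le h_0$, all $i$ and all $h$-test functions $\varphi$. Then $\|\nu-\nu*J_h\|_{\rm TV}\le C'h^c$ for $h\le h_0$, where $C'$ depends only on $C,c,k$. In particular, $\nu$ has a density.*

## C Proofs

### C.1 Proofs of the theorems

#### Theorem 1 and Corollary 1

*Proof.* Take the partition from Lemma 3. Fix $\gamma$ and a starting point $w$ of (2). Let $m$ lie in a piece $S$ of dimension $k\ge1$. Choose the vector fields with support away from $w$, so that $\Phi_h(w)=w$.

Let $\chi\ge0$ be a Lipschitz cutoff that equals $1$ near $m$ and is supported well inside the region where (c) holds. Define a measure $\nu$ on $\mathbb R^k$ by

$$
\int\varphi\,d\nu=\mathbb E_w[\chi(Z_{\rm end})\,\varphi(PZ_{\rm end})].
$$

For an $h$-test function $\varphi$ put $\psi=\chi\cdot(\varphi\circ P)$. This is a bounded multiple of an $h$-test function. By (c) and Lemma 4,

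$$
\int\varphi(\cdot+he_i)\,d\nu=\mathbb E_w\psi(\Phi_h(Z_{\rm end}))+O(h)=\mathbb E_{\Phi_h(w)}\psi(Z_{\rm end})+O(h^c). \tag{3}
$$

The last expectation equals $\int\varphi\,d\nu$, so $\nu$ has a density by Lemma 5. Since $P$ is a chart of $S$ near $m$, the law of $Z_{\rm end}$ gives no mass to $\mathrm{vol}_S$-null subsets of $S$ near $m$. Countably many such neighbourhoods cover $S$.

Now consider the event $\mathcal A\cap\{Y_0\in B_R\}$. On it there are rationals $\gamma$ and $t_0$ such that $|Y_t|<R$ and $4t^{3/4}|s(Y_t,t)|\le t^{\gamma/4}$ for all $t\le t_0$. By pathwise uniqueness, $Y_0$ is then the endpoint of the truncated sampler started in $(Y_{t_0},t_0^{1/4})$. Conditioning on $Y_{t_0}$ and taking the union over $\gamma$ and $t_0$, we get $\mathbb P(\mathcal A,Y_0\in E)=0$ for every $\mathrm{vol}_S$-null set $E\subset S$. This proves the theorem.

For Corollary 1, the restrictions of $\mu_{\rm sample}$ to different pieces are mutually singular. By the Lebesgue–Besicovitch differentiation theorem, $\mu_{\rm sample}(B(x,r))/r^{\dim S}$ has a positive finite limit at $\mu_{\rm sample}$-almost every $x\in S$. Atoms can only be pieces of dimension zero. ∎

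The idea is that the network has approximate symmetries along each piece, and the sample measure inherits them. A measure that is almost invariant under translations at every scale has a density.

#### Theorem 2

*Proof.* Let $B_R$ contain the tube. Since $\kappa<1$, a point $x$ of the tube lies in $\mathcal M$ exactly when $t\,s(x,t)\to0$. Covering $\mathcal M$ by finitely many balls inside the tube shows that $\mathcal M$ is tame. We use the partition from Lemma 3 for this $\mathcal M$.

*Step 1: distance to the manifold.* Put $\tau=-\log t$ and $F=t^{-2H}\operatorname{dist}(Y_t,\mathcal M)^2$, where $H<1-\kappa$ and $H\le\min(1-\alpha,1/2)$. Inside the tube, Itô's formula bounds the drift of $F$ in the clock $\tau$ by

$$
-2(1-\kappa-H)F+C\sqrt F\,t^{1-\alpha-H}+Ct^{1-2H}\le-cF+Ct^b, \tag{4}
$$

where $b=\min(2(1-\alpha-H),1-2H)$.

Choose $H>1/4$ with $b>0$. Then $F+Ct^b/b$ is a nonnegative local supermartingale until the path leaves the tube. So $F$ is almost surely bounded on paths that eventually stay in the tube, and $|s(Y_t,t)|=O(t^{H-1})$ on them. Hence $\{Y_0\in\mathcal M\}\subset\mathcal A$ up to a null set, and the proof of Theorem 1 gives the decomposition in (i).

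The maximal inequality has a second consequence. Fix a rational $\gamma\in(0,4H-1)$ and start (1) on $\mathcal M$ at time $t_0$. With probability tending to one as $t_0\to0$, uniformly in the starting point, we have $F\le1$ throughout. The path then ends on $\mathcal M$ and coincides with the truncated sampler.

*Step 2: the density is positive.* Let $E\subset\mathcal M$ satisfy $\mu_{\rm sample}(E)=0$. The $k$-dimensional pieces in $\mathcal M$ are open in $\mathcal M$ and have full volume. Take $m$ in one of them, with $P$ and $\chi$ as in the previous proof, and use $(p,\rho)=(Px,\rho)$ as coordinates on $\mathcal M\times\mathbb R$. We may assume that $E$ and $\mathcal M\cap\operatorname{supp}\chi$ lie in this chart.

Start (2) from the law $\lambda_n$ with density $g(p)\,n\,q(n\rho)$. Here $q$ is a smooth probability density on $(1,2)$, and $g$ is a smooth probability density supported close to $Pm$.

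The flow maps $(p,\rho)$ to $(p+he_i,\rho')$. As a function of $\rho$, the difference $\rho'-\rho$ is $Ch$-Lipschitz and vanishes at $0$. Therefore the flow changes $\lambda_n$ by $O(h)$ in total variation, uniformly in $n$. Integrating (3) against $\lambda_n$ shows that the resulting measures $\nu_n$ satisfy the hypothesis of Lemma 5 with uniform constants.

The $\nu_n$ converge weakly to $g$, so $\nu_n*J_h\to g*J_h$ in $L^1$ for each $h$. By the uniform bound in Lemma 5, $\nu_n\to g$ in total variation. Step 1 and Appendix A.2 now give

$$
\int_{PE}g=\lim_n\nu_n(PE)\le\lim_n\big(\mathbb P_{\lambda_n}(Z_{\rm end}\in E)+\mathbb P_{\lambda_n}(Z_{\rm end}\notin\mathcal M)\big)=0 .
$$

Since $m$ and $g$ were arbitrary, $\mathrm{vol}_{\mathcal M}(E)=0$. This proves (i).

*Step 3: item (ii).* Now (4) holds with $H=1/2$ and $b=0$. For the process killed on leaving the tube, the mean of $F$ stays below its initial value plus a constant. By Fatou's lemma, $\liminf F<\infty$ along integer $\tau$ on paths that stay in the tube. Moreover, if $F\le2$ at time $t$, the largest later displacement inside the tube has mean at most $C_0\sqrt t$.

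Let $N$ be a compact subset of a piece of $\mathcal M$ of dimension less than $k$. Let $G$ be the event that $Y_0\in N$ and the path stays in the tube for $t\le t_1$. Suppose $F\le K$ at a small time $t$. There is a point $x'\in\mathcal M$ with

$$|x'-Y_t|\le C_K\sqrt t,\qquad \operatorname{dist}(x',N)\ge(2C_0+1)\sqrt t.$$

On this scale the drift is $O_K(t^{-1/2})$. By scaling and Girsanov's theorem, $|Y_{t/2}-x'|\le\sqrt t$ with conditional probability at least $c_K>0$. From there, Markov's inequality shows that $G$ has probability at most $1/2$.

Thus the conditional probability of $G$ is at most $1-c_K/2$ whenever $F\le K$. On $G$ this happens for some $K$ along a sequence $t\to0$. Lévy's zero-one law gives $\mathbb P(G)=0$. A countable union over $N$ and $t_1$ proves (ii). ∎

#### Theorem 3

*Proof.* We may assume $\alpha<1$ and condition on $Y_1$. Choose rationals $a,\varepsilon>0$ with $1-\alpha+2\varepsilon<a<1/4-\varepsilon$. Put

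$$
\tau=-\log t,\qquad \lambda=t^a,\qquad \nu=t^{1/2-a},\qquad \eta=\nu t^{-\varepsilon},\qquad \Gamma=t^{-2\varepsilon}.
$$

Then $t^{-\varepsilon}\eta=o(\lambda)$ and $\eta=o(t^{2\varepsilon})$. Let $m$ be a large integer, depending only on $a$.

*Step 1: coordinates.* The state is $(y,\xi,z)\in\mathbb R\times\mathbb R\times\mathbb R^{12}$. The coordinate $\xi$ has drift $-\xi/t$, so $\xi/t$ is a Brownian motion in the clock $1/t$. We write $z=\lambda\zeta$, and give $y$ the drift $g/t$ and $z$ the drift $(\lambda\phi-az)/t$. Then

$$
dy=g\,d\tau+\sqrt t\,dB,\qquad d\zeta=\phi\,d\tau+\nu\,dB',
$$

and it remains to choose $g$ and $\phi$. Any given continuous martingale whose quadratic variation grows at rate $O(\nu^2)$ almost surely oscillates by at most $\eta(\tau)$ on $[\tau,\infty)$, for all large $\tau$.

Write $\zeta=(\zeta_1,\zeta_2,\mathbf w,\tilde{\mathbf w})$. The *clocks* $\zeta_1,\zeta_2$ lie in $\mathbb C$. The *registers* $\mathbf w=(v,p,q)$ and $\tilde{\mathbf w}$ lie in $\mathbb C\times\mathbb R^2$.

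*Step 2: clocks.* Their drifts are $i\Omega\zeta_1$ and $it^{-\varepsilon}\zeta_2$, where $\Omega=2\pi a/(m\log2)$. Hence

$$
\zeta_1=e^{i\Omega\tau}(c_1+O(\eta)),\qquad \zeta_2=e^{it^{-\varepsilon}/\varepsilon}(c_2+O(\eta)).
$$

Here $c_1,c_2$ are nondegenerate Gaussians, independent of each other and of $\xi$. A *round* is one turn of $e^{i\Omega\tau}c_1$. In each round $\lambda$ decreases by the factor $2^m$.

*Step 3: the drift.* Divide the directions of $\zeta_1$ into eight equal arcs. The first, third, fifth and seventh arcs define four phases. Drifts that are not mentioned are zero.

1. *Kick.* Set $g=\lambda\operatorname{sgn}\xi$.
2. *Load.* Each register has drift $\Gamma$ times the difference between $(e^{iy},1,\lambda)$ and its own value.
3. *Run.* While $\zeta_2$ is in the first quadrant, $\tilde{\mathbf w}$ has drift $\Gamma(T(\mathbf w)-\tilde{\mathbf w})$. While $\zeta_2$ is in the third quadrant, $\mathbf w$ has drift $\Gamma(\tilde{\mathbf w}-\mathbf w)$. Here $T(v,p,q)=(v^2,p/2,q)$ if $p>q$, and $T$ is the identity otherwise.
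4. *Write.* The drift of $v$ is $-iv\operatorname{sgn}(\operatorname{Im}v)$, and $g=-p\operatorname{sgn}(\operatorname{Im}v)$.

Iterating a map with two alternating registers is a device of Branicky (1995).

We clip the coordinates of the targets $T(\mathbf w)$ and $\tilde{\mathbf w}$ to $[-2,2]$. Outside a fixed ball the drift of a register then never points outward, so the registers are bounded almost surely and in $L^2$. Every sign and every switch is implemented by ReLU ramps of width $t$. The resulting drift is locally Lipschitz and satisfies Assumption 1.

*Step 4: loading and running.* All statements below hold almost surely in all sufficiently late rounds. The switches occur within time $O(\eta)$ of the ideal times determined by $c_1$ and $c_2$.

Let $\lambda_n$ be the value of $\lambda$ at the ideal end of the $n$th load phase. The number $2^{mn}\lambda_n$ does not depend on $n$ and is almost surely not a power of two. Let $j_n$ be the least integer with $2^{-j_n}<\lambda_n$. Then $j_n=mn+j_0$, and every power of two differs from $\lambda_n$ by at least a fixed multiple of $\lambda_n$.

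Consider a register that is pulled towards a target which is constant up to $O(\eta)$, at the full rate $\Gamma$ for a time at least $ct^{3\varepsilon/2}$. By variation of constants it ends within $O(\eta)$ of the target. A register without drift moves by $O(\eta)$. The same formula shows that after loading both registers equal

$$(e^{iy}+O(\eta),\ 1+O(\eta),\ \lambda_n(1+o(1))).$$

A passage of $\zeta_2$ through a quadrant takes time of order $t^\varepsilon$, so it completes an update. The only harmful incomplete update would occur if the run phase began just as $\zeta_2$ leaves the first quadrant. Given $c_1$, the probability that it begins within an angle $t^{\varepsilon/2}$ of that exit is $O(t^{\varepsilon/2})$, because $\arg c_2$ has a bounded density. By the Borel–Cantelli lemma this happens only finitely often.

Each turn of $\zeta_2$ in the run phase therefore replaces $\mathbf w$ by $T(\mathbf w)+O(\eta)$, provided the test $p>q$ is unambiguous. The number of turns has order $t^{-\varepsilon}$, which exceeds $j_n$. By induction over the turns, the accumulated errors in $p$ and $q$ are $o(\lambda_n)$. So the test is always unambiguous, and exactly $j_n$ squarings take place.

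While squaring, the error in $v$ satisfies $e_{j+1}\le(2+e_j)e_j+O(\eta)$. It is therefore $O(2^{j_n}\eta)=o(1)$. At the end of the run,

$$
v=\exp(i2^{j_n}y)+o(1),\qquad p=2^{-j_n}(1+o(1)).
$$

*Step 5: writing.* In this phase $|v|=1+o(1)$. Let $\vartheta$ be a continuous argument of $v$. It has drift $-\operatorname{sgn}(\operatorname{Im}v)$ and noise of size $O(\nu)$. Hence $\vartheta-2^{j_n}y$ stays within $o(1)$ of $2\pi\mathbb Z$.

The process $\operatorname{Im}v$ has noise $\nu$ and a drift of mean size $O(\Gamma)$. By Tanaka's formula and the occupation times formula, the expected time it spends in $[-t,t]$ per unit of $\tau$ is $O(t\Gamma/\nu^2)=O(t^{2a-2\varepsilon})$. This is summable, so the time spent on the ramp is $o(1)$.

Apply the Itô–Tanaka formula to $\operatorname{dist}(\vartheta,2\pi\mathbb Z)$. The local times at odd multiples of $\pi$ enter with a negative sign. Up to errors $o(1)$, the distance thus decreases at least at unit speed until it reaches zero, and then stays there. For large $m$ the phase lasts longer than $\pi$.

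Consequently the write phase moves $y$ to the grid of spacing $\Delta_n=2\pi2^{-j_n}$. At its end,

$$y=\Delta_n(k_n+o(1)),\qquad k_n\in\mathbb Z,$$

and the move has size at most $(1/2+o(1))\Delta_n$.

*Step 6: the limit.* Along the path, the drifts of $y$ and $z$ are $O(t^{a-2\varepsilon-1})=o(t^{-\alpha})$, and the drift of $\xi$ is at most $t^{-1/2-o(1)}$. This proves (i). Also $\xi\to0$ and $z\to0$. Write $y_*$ for the limit of $y$.

Put $b_n=k_n-2^mk_{n-1}$. The $n$th kick has size at most

$$(1+o(1))\,(2^{3m/8}-2^{m/4})\,\lambda_n/a,$$

with equality if $|\xi|\ge\sqrt t$ throughout the phase. Since $\pi\lambda_n<\Delta_n<2\pi\lambda_n$, we can fix $m$ so large that $|b_n|\le2^{m/2}/3$ in all late rounds, and that $b_n$ is nonzero with the sign of $\xi$ in the case of equality.

Thus $y_*$ has an expansion in base $2^m$ that eventually uses at most $2^{m/2}$ digits. It lies in a fixed countable union of sets of Hausdorff dimension at most $1/2$.

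Finally, for large $n$ the integer nearest to $y_*/\Delta_n$ is $k_n$. So $y_*$ and $j_0$ determine all late digits. If $y_*$ had an atom, then with positive probability $(b_n)$ would eventually agree with a deterministic sequence. Choose signs $\sigma_n\in\{\pm1\}$ that differ from the signs of that sequence.

Given $c_1$, consider the events that $\sigma_n\xi\ge\sqrt t$ throughout the $n$th ideal kick phase, enlarged by one unit of $\tau$ on both sides. By Brownian scaling their probabilities are bounded below. They therefore occur infinitely often with positive probability. This is a tail event of a Brownian motion, so it has probability one. We have reached a contradiction, and (ii) follows. ∎

In each round the sampler copies its position into coordinates that are about to vanish, computes a fine digit by repeated squaring, and rounds its position. The noise leaves this computation intact because $a<1/4$.

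### C.2 Proofs of the lemmas

*Proof of Lemma 1.* Each operation is tame on the relevant domain, and tame functions are closed under composition. ∎

*Proof of Lemma 2.* We have $\nabla\log p_t(X_t)=-\mathbb E[W_t/t\mid X_u,\ u\ge t]$. This is a martingale as $t$ decreases, with second moment at most $d/t$. By Doob's inequality, its supremum over $t\ge2^{-j-1}$ exceeds $2^{j\alpha}$ with probability $O(2^{j(1-2\alpha)})$. These probabilities are summable. ∎

*Proof of Lemma 3.* Estimates like (b) go back to Mostowski and Parusiński. We derive the one we need from (G3).

Let $K$ be a closed box containing $\overline{B_R}\times[0,1]$ in its interior. Let $\Sigma\subset K$ be a compact nowhere dense tame set that contains $\partial K$ and outside which $f$ is $C^1$. Set $f=0$ on $\Sigma$. By (G1), $|\nabla f|\le C\operatorname{dist}(\cdot,\Sigma)^{-N}$ for some integer $N\ge0$. Hence

$$
g_0=\operatorname{dist}(\cdot,\Sigma)^{N+1},\qquad g_l=f_l\,g_0\quad(1\le l\le d)
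$$

are tame and Lipschitz on $K$.

Apply (G3) to a large box $K\times[-C,C]$. The given subsets are the graphs of $g_0,\dots,g_d$, the set $K\times\{0\}$, and the parts of $K\times\{0\}$ where $\rho=0$ and where $x\in\mathcal M$. Intersecting the strata with $B_R\times\{0\}\times\{0\}$ gives the partition.

On the stratum of $S$, choose smooth vector fields with compact support that project to $e_1,\dots,e_k$ near $m$. Extend them by zero to all strata of dimension at most $k$, and then to the box by (G3). Near $(m,0,0)$ their projections under $P$ form an invertible Lipschitz matrix. Linear combinations with Lipschitz coefficients, multiplied by a cutoff, give fields that are tangent to the strata, have small support, and project exactly to $e_i$ near $(m,0,0)$.

Let $\tilde\Phi_h$ be the flow of one of these fields. Let $\Phi_h$ be its restriction to $K\times\{0\}$, extended by the identity. Then (a) and (c) hold.

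Let $g$ be one of $g_0,\dots,g_d$. The flow preserves its graph, so $\tilde\Phi_h(w,g(w))=(w',g(w'))$ for some $w'$. Also $\tilde\Phi_h(w,0)=(\Phi_h(w),0)$. Since $\tilde\Phi_h-\mathrm{id}$ is $C|h|$-Lipschitz for $|h|\le1$,

$$
|w'-\Phi_h(w)|+|g(w')-g(w)|\le C|h|\,|g(w)| .
$$

As $g$ is Lipschitz, it follows that $|g(\Phi_h(w))-g(w)|\le C|h|\,|g(w)|$. In particular $\Sigma=\{g_0=0\}$ is invariant. Outside $\Sigma$ we have $f_l=g_l/g_0$, which gives (b) for small $h$. For other $h$ it holds because $f$ is bounded. ∎

For Lemma 4 we need to know how much a tame function oscillates along a diffusion path. For a function $F$ on $\mathbb R^d\times\mathbb R$ put

$$
\operatorname{osc}_rF(x,u)=\sup_{|x'|\le r,\ |u'|\le r}|F(x+x',u+u')-F(x,u)|.
$$

**Proposition 1.** *Let $F$ be obtained from $\beta$ by any translation and any rescalings of space and of time. Let $dU_u=b_u\,du+\sigma(u)\,dB_u$ on $[0,1]$, where $|b_u|\le1$ and $\sigma$ is deterministic with values in $[1,2]$. For $r\le1/2$ and $L\ge\log(1/r)$,*

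$$
\mathbb P\Big(\int_0^1\operatorname{osc}_rF(U_u,u)\,du>rL^3\Big)\le Ce^{-cL^2}.
$$

*The constants depend only on $\beta$.*

*Proof.* Suppose a level $l$ lies between the values of $F_i$ at two points. Then the segment joining them meets the boundary of $\{F_i>l\}$. These boundaries form one tame family with empty interiors. Integrating (G2) over the bounded range of $l$ shows that $\operatorname{osc}_rF$ has integral at most $Cr$ over every unit cube, uniformly in $F$.

First let $b=0$ and start anywhere. On the interval of elapsed times $[v,2v]$ with $v\ge r$, rescale space by $\sqrt v$ and time by $v$. The oscillation radius becomes at most $r/v$. The Gaussian density is bounded by a summable combination of indicators of unit cubes. So this interval contributes at most $v\cdot Cr/v=Cr$ to the expected integral. Elapsed times below $r$ also contribute at most $Cr$.

Summing over dyadic $v$ bounds the mean by $CrL$, and Khasminskii's lemma gives the claim. The drift is restored by Girsanov's theorem and the Cauchy–Schwarz inequality. ∎

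*Proof of Lemma 4.* We steer a second copy of the sampler and pay for the steering with Girsanov's theorem, as in the asymptotic couplings of Hairer et al. (2011). Here both its position and its clock are steered.

Write $\Phi=\Phi_h$. The maps $\Phi^{\pm1}-\mathrm{id}$ are $Ch$-Lipschitz. By (a), $\Phi^{\pm1}$ changes $\rho$ by a factor $1+O(h)$. Together with (b) this gives

$$
|\beta\circ\Phi-\beta|\le Ch. \tag{5}
$$

Put $\varepsilon=\gamma/8$, $L=\log(1/h)$ and $\rho_*=h^{1-2\varepsilon}$.

*Step 1: the end of the path.* From a level $\rho\le2\rho_*$, the sampler moves by at most $C\rho_*^{1+\gamma}\le Ch^{1+\varepsilon}$ in expectation. The $x$-components of $\Phi(x,\rho)$ and $\Phi(x,0)$ differ by at most $Ch\rho_*\le Ch^{1+\varepsilon}$. Such displacements change an $h$-test function by $O(h^\varepsilon)$. This proves the lemma when $\rho_0\le\rho_*$. Otherwise it suffices to couple the samplers down to level $\rho_*$.

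*Step 2: the coupling.* Define

$$
\ell_j=\rho_j^3,\qquad \delta_j=h^\varepsilon\ell_j,\qquad \omega_j=h^{\varepsilon/2}\ell_j,\qquad \rho_{j+1}=\rho_j-\delta_j .
$$

Stop at the first $J$ with $\rho_J\le\rho_*$. Then $J\le h^{-4}$. The $j$th time window has length $\delta_j$, and the noise accumulated in it has size about $\omega_j$.

Let $Z$ solve (2) from $w$. We construct $Z'=(Z'^x,\rho')$ from $\Phi(w)$ with the same Brownian motion. The discrepancy is

$$E=\Phi^{-1}(Z')-Z=(E^x,E^\rho),$$

and $E_j$ is its value at the start of window $j$. Thus $E_0=0$. As long as

$$
|E_j^\rho|\le hL^2\omega_j,\qquad |E_j^x|\le hL^4\ell_j, \tag{6}
$$

we use in window $j$ the constant controls $\theta=1+E_j^\rho/\delta_j$ and $V=-E_j^x/\delta_j$, and solve

$$
d\rho'=-\theta\,du,\qquad dZ'^x=(\theta\beta(Z')+V)\,du+2\sqrt\theta\,\rho'^{3/2}\,dB .
$$

After the first failure of (6), and from index $J$ on, we use $\theta=1$ and $V=0$ until $\rho'=0$. While the controls are active,

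$$
|\theta-1|\le h^{1-\varepsilon/2}L^2,\qquad |V|\le h^{1-\varepsilon}L^4,\qquad |\rho'-\rho|\le Ch\rho. \tag{7}
$$

*Step 3: the bounds (6) persist.* Fix a window in which (6) holds, condition on the past, and drop the index on $\ell,\delta,\omega$.

By (7), the two noise coefficients differ by a factor $1+O(h^{1-\varepsilon/2}L^2)$. Gaussian maximal inequalities give the following outside an event of probability $Ce^{-cL^2}$. The process $Z'$ moves by at most $CL\omega$ in the window, and the two noise terms differ by at most $ChL^3\ell$. Hence $(\Phi^{-1}-\mathrm{id})(Z')$ changes by at most $ChL\omega$.

Using (5) and $Z'=\Phi(Z+E)$, we find after elapsed time $u\le\delta$ that

$$
\begin{aligned}
E^\rho&=(1-u/\delta)E_j^\rho+O(hL\omega),\\
E^x&=(1-u/\delta)E_j^x+\int_0^u\big(\beta(Z+E)-\beta(Z)\big)\,du'+O(hL^3\ell).
\end{aligned} \tag{8}
$$

Rescale space by $\omega$ and time by $\delta$, and put $r=2h^{1-\varepsilon/2}L^4$. The rescaled $Z^x$ has drift $O(h^{\varepsilon/2})$ and a noise coefficient in $[1,2]$. By (8), $|E^\rho|\le r\delta$ throughout the window.

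As long as $|E^x|\le r\omega=2hL^4\ell$, the integrand in (8) is bounded by the oscillation of the rescaled $\beta$ along the rescaled $Z$. By Proposition 1, outside a further event of probability $Ce^{-cL^2}$, the integral is at most

$$
\delta rL^3=2h^{\varepsilon/2}L^3\cdot hL^4\ell=o(hL^4\ell).
$$

By continuity, $|E^x|$ therefore never reaches $2hL^4\ell$. At $u=\delta$ we get $E^x=o(hL^4\ell)$ and $E^\rho=O(hL\omega)$. Since $\rho_{j+1}\ge\rho_j/2$, this gives (6) at index $j+1$.

A union bound shows that (6) holds for all $j\le J$ with probability at least $1-Ch^{-4}e^{-cL^2}\ge1-h$. On this event $|E_J|\le h^{1+\varepsilon}$. With Step 1,

$$
\big|\mathbb E\varphi(Z'_{\rm end})-\mathbb E_w\varphi(\Phi(Z_{\rm end}))\big|\le Ch^\varepsilon .
$$

*Step 4: the cost of the control.* Remove $V$ by Girsanov's theorem. Under the new measure, $Z'$ parametrized by $\rho'$ solves (2) from $\Phi(w)$, by Lévy's characterization of Brownian motion. By (7), the relative entropy of the old measure with respect to the new one is

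$$
\frac12\,\mathbb E\int\frac{|V|^2}{4\theta\rho'^3}\,du\le Ch^{2-2\varepsilon}L^8\int_{\rho_*/2}^1\frac{d\rho}{\rho^3}\le Ch^{2\varepsilon}L^8 .
$$

Pinsker's inequality proves the lemma with $c=\varepsilon/2$. ∎

The exponent enters through Steps 1 and 4. Maintaining a shift $h$ down to level $\rho$ costs about $h^2/\rho^2$. The sample can afterwards move by about $\rho^{1+\gamma}$, where $\gamma=3-4\alpha$. The cost can be made small and the remaining movement smaller than $h$ exactly when $\gamma>0$.

*Proof of Lemma 5.* The density $J_{2h}$ is an average of translates of $J_h$ by vectors in $\{0,h,2h\}^k$. For $|\psi|\le1$, the function $x\mapsto\int\psi(x+y)J_h(y)\,dy$ is bounded by $1$ and is $C_k/h$-Lipschitz. Applying the hypothesis at most $2k$ times for each translate gives $\|\nu*J_{2h}-\nu*J_h\|_{L^1}\le C''h^c$.

So $\nu*J_{2^{-j}h}$ is a Cauchy sequence in $L^1$. Its weak limit is $\nu$, and summing the geometric series gives the bound. ∎
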